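# OPA overshoots: what Outer-Problem Awareness computes in high dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Outer-Problem Awareness (OPA) adds quasi-Newton updates to the forward pass of a bi-level problem, so that the quasi-Newton matrix can also be used to compute the hypergradient. Its guarantees fix the dimension and let the number of updates grow, whereas applications have far fewer updates than dimensions. We ask what OPA computes in the second regime, and we answer for affine inner equations.

With BFGS, OPA is consistent if and only if the essential spectrum of the Hessian, as seen from the probed direction, has upper edge $\Lambda\le2$. If that spectrum has positive density on $(2,\Lambda)$, the estimate converges to the true hypergradient multiplied by $\Lambda/(2\sqrt{\Lambda-1})$, whatever the density and the outer loss. With Adjoint Broyden and a regular probe, the geometric mean of the cosines between successive estimates converges to the reciprocal of a logarithmic capacity: that of the union of the unit disc and the spectrum of the layer. On well-conditioned Gaussian problems of dimension $d$, both effects persist for any $o(d)$ number of updates.

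## 1 Introduction

Hyperparameter optimization [14] and the training of Deep Equilibrium Models (DEQs) [1] both lead to problems of the form
$$\min_\theta \mathcal L(z^\star)\quad\text{subject to}\quad g_\theta(z^\star)=0,\qquad z^\star\in\mathbb R^d. \tag{1}$$
Up to a sign that we omit, the hypergradient is $\nabla\mathcal L^\top J^{-1}\partial_\theta g_\theta$, where $J$ is the Jacobian of $g_\theta$ at $z^\star$. The SHINE method of Ramzi et al. [15] replaces $J$ by the quasi-Newton matrix $B_n$ of the inner solver. To make this accurate, they introduce OPA, which repeatedly updates $B_n$ along the current estimate of the required inverse-Jacobian product. Their Theorems 3 and 4 show that the result converges to the hypergradient as $n\to\infty$ with $d$ fixed.

However, the largest models in [15] have $d\approx190{,}000$ and use a few dozen updates. This suggests taking the limits in the other order. *What does OPA compute when the number of updates is large, but small compared with the dimension?*

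The closest earlier results depend on the dimension. Guo and Lewis [10, §4] study repeated BFGS updates at a fixed point of a quadratic, which is the OPA recursion. They obtain convergence from the decrease of a Frobenius norm. Fang et al. [5] use the same recursion as a subroutine of qNBO, and their rate contains a factor $d$. It is also known that quasi-Newton methods can lose their superlinear rate in Hilbert space [9]. We find that OPA loses its limit, and we identify what replaces it.

Our tools come from orthogonal polynomials. The change of variable $\lambda+1/\lambda$ below also underlies the Marchenko parametrization of reflectionless Jacobi matrices [12]. The link between capacity and monic polynomials of an operator goes back to Halmos [11], and our regularity condition is of the type studied in [20]. Our passage from geometric means to Cesàro limits adapts an idea of Simon [18]. To our knowledge, these tools have not been connected with OPA before.

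The paper makes the following contributions:

- We show that BFGS with OPA generates the entries of an explicit Jacobi matrix. This gives a sharp consistency criterion and a universal bias factor (Theorem 1).
- We express the angles between Adjoint Broyden estimates through an optimal control problem, for any Jacobian. This gives the capacity law (Theorem 2).
- We show that the bias survives interleaving with the forward pass, when the probe is asymptotically orthogonal to that pass (Theorem 3).
- We prove both laws on Gaussian problems throughout the range $1\ll n\ll d$ (Theorems 4 and 5).

## 2 Outer-Problem Awareness with Few Updates per Dimension

### 2.1 One recursion for both variants

**Setting.** We take $g_\theta$ affine in $z$, with $J$ and $J^{-1}$ bounded. As in [15], $B_0=I$. The space is a real Hilbert space, with inner product written $a^\top b$. Infinite dimension models the limit $d\to\infty$ taken first, and Section 3 returns to $\mathbb R^d$. Except in Theorem 3, only OPA updates are performed, and $n$ counts them.

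**BFGS with OPA.** Here $J=A$ is symmetric positive definite. The probe is $v=\partial_\theta g_\theta\ne0$ and the target is $x^\star=A^{-1}v$. The length of the extra step cancels from the update, which reads
$$x_n=B_n^{-1}v,\qquad B_{n+1}=B_n-\frac{vv^\top}{v^\top x_n}+\frac{Ax_nx_n^\top A}{x_n^\top Ax_n}. \tag{2}$$
With $\ell=\nabla\mathcal L(z^\star)$, the hypergradient is $\ell^\top x^\star$ and its estimate is $\ell^\top x_n$.

**Adjoint Broyden with OPA.** Here $J=I-W$, where $W$ is the Jacobian of the DEQ layer. The probe is $v=\nabla\mathcal L(z^\star)\neq0$ and the target is $x^\star=J^{-\top}v$. The update is
$$x_n=B_n^{-\top}v,\qquad B_{n+1}=B_n+\frac{x_nx_n^\top}{\|x_n\|^2}(J-B_n). \tag{3}$$
We assume that each $B_n$ is invertible, since (3) is otherwise undefined.

**Normal form.** Let $\varphi_n$ be the angle between the lines spanned by $x_n$ and $x^\star$. Let $\psi_n$ be the angle between those spanned by $x_n$ and $x_{n+1}$. For BFGS, angles refer to the norm $\|x\|_A=\|A^{1/2}x\|$.

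Given a bounded operator $E_0$ and a unit vector $u_0$, define
$$\begin{gathered}P_n=I-u_nu_n^\top,\quad \beta_n=u_n^\top E_nu_n,\quad k_n=P_nE_nu_n,\quad a_n=\sqrt{1+\|k_n\|^2},\\ u_{n+1}=(u_n-k_n)/a_n,\qquad E_{n+1}=P_nE_nP_n.\end{gathered}\tag{4}$$

**Lemma 1 (Normal form of OPA).** *For BFGS, take $E_0=A-I$ and $u_0\propto A^{1/2}v$. Then $u_n$ is parallel to $A^{1/2}x_n$. For Adjoint Broyden, take $E_0=-W^\top$ and $u_0\propto v$. Then $u_n$ is parallel to $x_n$. In both cases $\cos\psi_n=1/a_n$.*

The proof is in Appendix A.

### 2.2 Convergence to a multiple of the true gradient

Let $\mu$ be the spectral measure of $A$ at $v$, so that $v^\top f(A)v=\int f\,d\mu$. Let $\Lambda$ be the largest accumulation point of its support, with $\Lambda=0$ if the support is finite. Put
$$\gamma_n=\frac{v^\top x_n}{v^\top x^\star},\qquad h_-=\min(1,\|A^{-1}\|^{-1}),\qquad h_+=\max(1,\|A\|).$$

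**Assumption 1 (Bulk spectrum above 2).** We have $\Lambda>2$, and the absolutely continuous part of $\mu$ has positive density almost everywhere on $(2,\Lambda)$.

**Theorem 1 (Limit of the hypergradient for BFGS with OPA).** *The iteration (2) has the following properties.*

1. *For every $\ell$, $\ \sum_n|\ell^\top x_n-\gamma_n\,\ell^\top x^\star|^2\le h_+^2h_-^{-3}\|\ell\|^2\|v\|^2$.*
2. *We always have $\liminf\gamma_n\ge1$. The conditions $\gamma_n\to1$, $\|x_n-x^\star\|\to0$ and $\Lambda\le2$ are equivalent.*
3. *Under Assumption 1, for every $\ell$,*
$$\lim_{n\to\infty}\ell^\top x_n=\gamma\,\ell^\top x^\star,\qquad\text{where}\qquad\gamma=\frac{\Lambda}{2\sqrt{\Lambda-1}}>1 .$$
*Moreover, $\|x_n-x^\star\|_A^2/\|x^\star\|_A^2\to\gamma^3-2\gamma+1$ and $\cos\psi_n\to\gamma^{-2}$.*

*Proof outline.* The numbers $\beta_n$ and $a_n$ are the entries of a Jacobi matrix whose spectral measure is an explicit transform of $\mu$. The Denisov–Rakhmanov theorem gives their limits. We then read $\gamma_n$ from the left edge of the spectrum. Appendix B contains the complete proof.

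**Remark.** The theorem suggests two repairs. Starting from $B_0=\tau I$ amounts to replacing $A$ by $A/\tau$, so any $\tau\ge\|A\|/2$ removes the bias. Without knowing $\|A\|$, one can use $\sqrt{\cos\psi_n}\,\ell^\top x_n$, which is consistent under Assumption 1. The angle $\psi_n$ only involves vectors that the updates already compute.

### 2.3 A capacity law for nonsymmetric Jacobians

Let $\overline{\mathbb D}$ be the closed unit disc, $\sigma(W)\subset\mathbb C$ the spectrum of $W$, and $\operatorname{cap}$ the logarithmic capacity. Put
$$\kappa=\operatorname{cap}\big(\overline{\mathbb D}\cup\sigma(W)\big)\ge1 .$$
The next condition says that the probe sees the whole spectrum.

**Assumption 2 (Regular probe).** For each $\varepsilon>0$ there is $C$ such that $\max_{\sigma(W)}|p|\le Ce^{\varepsilon\deg p}\|p(W^\top)v\|$ for all real polynomials $p$.

**Theorem 2 (Capacity law for Adjoint Broyden with OPA).** *If $\kappa=1$, the iteration (3) satisfies $\frac1n\sum_{k<n}\varphi_k\to0$. For any $\kappa$, under Assumption 2,*
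$$\lim_{n\to\infty}\Big(\prod_{k<n}\cos\psi_k\Big)^{1/n}=\frac1\kappa,\qquad\text{and hence}\qquad\limsup_{n\to\infty}\varphi_n\ge\frac12\arccos\frac1\kappa .$$

*Proof outline.* The product $\prod_{k<n}a_k^2$ equals the optimal cost of a linear control problem with one free input. That cost is comparable to the squared norm of a Chebyshev polynomial of $\overline{\mathbb D}\cup\sigma(W)$, up to subexponential factors. The details are in Appendix C.

**Remark.** Ramzi et al. [15, §4] expect that a guarantee for Adjoint Broyden with OPA needs much less than the contractivity assumed by the Jacobian-Free method [6]. Theorem 2 quantifies this for the OPA updates in high dimension. For convergence of the direction on average, spectral radius at most one suffices, however large $\|W\|$ is. For a regular probe, the direction fails to converge as soon as the spectrum raises the capacity of the disc.

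## 3 Results in Finite Dimension

Below, $G$ is a $d\times d$ matrix with independent $N(0,1/d)$ entries.

### 3.1 Bi-level optimization – Quadratic inner problems

**With the forward pass.** Consider the complete algorithm of [15, Appendix A] with full memory. It takes ordinary BFGS steps and adds an OPA update every $M$ steps. Let
$$g_\theta(z)=A_dz-b_d+\theta v_d,\qquad \mathcal L(z)=\ell_d^\top z,\qquad r_d=g_\theta(z_0).$$
The SHINE direction after $n$ iterations is $p_\theta^{(n)}=\ell_d^\top B_n^{-1}v_d$.

**Assumption 3 (Probe unrelated to the initial residual).**

1. The spectra of the $A_d$ lie in a fixed compact subset of $(0,\infty)$, and the step sizes are uniformly bounded.
2. For each $k\ge0$ and $p,q\in\{v,r,\ell\}$, the number $p_d^\top A_d^kq_d$ converges as $d\to\infty$, and $v_d^\top A_d^kr_d\to0$.
3. The limiting spectral measure of $r_d$ has infinite support, and that of $v_d$ satisfies Assumption 1.

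**Theorem 3 (Bias of SHINE with OPA).** *Under Assumption 3, for every frequency $M$,*
$$\lim_{n\to\infty}\lim_{d\to\infty}p_\theta^{(n)}=\frac{\Lambda}{2\sqrt{\Lambda-1}}\ \lim_{d\to\infty}\ell_d^\top A_d^{-1}v_d .$$

*Proof outline.* In the limit, the two kinds of update act on orthogonal subspaces. See Appendix D.1.

For example, take the ridge Hessian $A_d=I+G^\top G$. Let $r_d$ and $v_d=\ell_d$ be uniform unit vectors, independent of each other and of $G$. With bounded step sizes, Assumption 3 holds almost surely, with the Marchenko–Pastur law on $[1,5]$. The true hypergradient tends to $(\sqrt5-1)/2\approx0.6180$. After $0,1,2,3$ OPA updates, the estimates tend to
$$1,\qquad 3/4,\qquad 7/9,\qquad 0.7728 .$$
This sequence converges to $\frac54\cdot\frac{\sqrt5-1}{2}\approx0.7725$. A condition number of 5 thus produces a 25% overshoot.

**How long the bias lasts.** For the OPA updates alone, the limits need not be taken one after the other.

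**Theorem 4 (Persistence of the bias).** *Run (2) with $A=I+G^\top G$ and a deterministic unit vector $v$. If $n\to\infty$ and $n/d\to0$, then*
$$\sup_{\|\ell\|\le1}\ \frac1n\sum_{k<n}\Big|\ell^\top x_k-\frac54\,\ell^\top x^\star\Big|\to0\quad\text{in probability.}$$

*Proof outline.* The capacity argument bounds the geometric mean of the $a_k$ from below. The spectrum of the Jacobi matrix bounds their arithmetic mean from above, and the two bounds coincide. See Appendix D.3.

### 3.2 Deep Equilibrium Models

**Theorem 5 (Capacity law for Gaussian layers).** *Fix $w\in\mathbb R$ and $R>0$. Run (3) with $W=wI+RG$ and a deterministic unit vector $v$. The iteration is almost surely defined. If $n\to\infty$ and $n/d\to0$, then*
$$\Big(\prod_{k<n}\cos\psi_k\Big)^{1/n}\to\frac1{\operatorname{cap}\big(\overline{\mathbb D}\cup(w+R\overline{\mathbb D})\big)}\quad\text{in probability.}$$

*Proof outline.* The bounds behind Theorem 2 are stable under small perturbations of the Arnoldi matrix. See Appendix D.2.

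Take $w=-1$ and $R=1$, so that $J=2I-G$ is well conditioned and strongly monotone with high probability. The two circles meet at points $\sqrt3$ apart, with exterior angle $2\pi/3$. A Möbius map followed by the power $3/2$ gives the capacity $3\sqrt3/4$. The geometric mean of $\cos^2\psi_k$ therefore tends to $16/27$, which corresponds to a turn of about $40^\circ$ per update. As $d\to\infty$, its first three terms are $1/2$, $4/7$ and $7/12$.

**Remark.** The scale $n\asymp d$ in Theorems 4 and 5 is sharp. As in [10], $\|E_{k+1}\|_F^2\le\|E_k\|_F^2-\|E_ku_k\|^2$, so $\sum_k\|E_ku_k\|^2=O(d)$. By Appendix A, $\|E_ku_k\|$ controls both $\psi_k$ and the BFGS error. Both effects therefore vanish on average once $n/d\to\infty$.

## 4 Conclusion and Discussion

For OPA, the limits of many updates and of many dimensions do not commute. When the dimension dominates, the BFGS variant overestimates the hypergradient by a factor set by a single spectral edge. The Adjoint Broyden variant keeps turning, at a rate set by a capacity.

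These results concern affine inner equations and full memory. Theorem 3 is the only one that includes forward updates, and it requires their Krylov space to be asymptotically orthogonal to that of the probe. This excludes the ridge weight itself, for which $\partial_\theta g_\theta$ is proportional to $z_n$. That coupled case remains open.

## A Proof of the normal form

We normalize the two methods as follows.

| | $C_n$ | $e$ | $y_n$ |
|---|---|---|---|
| BFGS | $A^{-1/2}B_nA^{-1/2}$ | $A^{1/2}x^\star/\Vert x^\star\Vert_A$ | $A^{1/2}x_n/\Vert x^\star\Vert_A$ |
| Adjoint Broyden | $J^{-\top}B_n^\top$ | $x^\star/\Vert x^\star\Vert$ | $x_n/\Vert x^\star\Vert$ |

In both cases $\|e\|=1$, $C_ny_n=e$ and $C_0=(I+E_0)^{-1}$. With $\Pi=I-ee^\top$, the kernel of $\Pi C_n$ is $\mathbb Ry_n$. It therefore suffices to prove by induction that
$$\Pi C_nu_n=0,\qquad \Pi C_n(I+E_n)=\Pi .$$

Both identities hold for $n=0$. If they hold at $n$, then $u_n\parallel y_n$, and (2) and (3) become respectively
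$$C_{n+1}=C_n-\frac{ee^\top}{e^\top y_n}+u_nu_n^\top,\qquad C_{n+1}=C_nP_n+u_nu_n^\top .$$
Since $\Pi C_nP_n=\Pi C_n$ and $k_n=P_n(I+E_n)u_n$, both methods satisfy
$$\Pi C_{n+1}=\Pi C_n+\Pi u_nu_n^\top,\qquad \Pi C_nk_n=\Pi u_n. \tag{5}$$
Hence $\Pi C_{n+1}(u_n-k_n)=0$. From $I+E_{n+1}=P_n(I+E_n)P_n+u_nu_n^\top$ we also get
$$\Pi C_{n+1}(I+E_{n+1})=\Pi P_n+\Pi u_nu_n^\top=\Pi .$$
This completes the induction. Finally, $\cos\psi_n=u_n^\top u_{n+1}=1/a_n$. ∎

**Consequences.** As $\|E_n\|\le\|E_0\|$, the sequences $a_n$ and $\beta_n$ are bounded, and $\tan\psi_n=\|k_n\|\le\|E_nu_n\|$.

For BFGS, the inverse update [13, (6.17)] is $C_{n+1}^{-1}=P_nC_n^{-1}P_n+u_nu_n^\top$. Thus
$$C_n^{-1}=I+E_n,\qquad h_-I\preceq C_n^{-1}\preceq h_+I,\qquad h_-\le\|y_n\|\le h_+,\qquad\gamma_n=e^\top y_n. \tag{6}$$
In particular, $\|y_n-e\|=\|C_nE_ny_n\|\le(h_+/h_-)\|E_nu_n\|$.

For Adjoint Broyden, $C_{n+1}-I=(C_n-I)P_n$. The second identity in (5) then gives
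$$\sin\varphi_n=\|\Pi u_n\|\le(1+\|C_0-I\|)\tan\psi_n. \tag{7}$$

## B Proofs for BFGS with OPA

Let $\mu_n$ be the spectral measure of $E_n$ at $u_n$, and let $m_n(\lambda)=\int(\lambda-t)^{-1}d\mu_n(t)$. All $\mu_n$ are supported in $[h_--1,h_+-1]\subset(-1,\infty)$. The measure $\mu_0$ is equivalent to $\mu$ translated by $-1$. Since $C_nu_n=\pm e/\|y_n\|$,
$$\int\frac{d\mu_n}{1+t}=\frac{\gamma_n}{\|y_n\|^2},\qquad\int\frac{d\mu_n}{(1+t)^2}=\frac1{\|y_n\|^2}. \tag{8}$$

### B.1 The Jacobi matrix of OPA

Let $T$ be the infinite symmetric tridiagonal matrix with diagonal $(\beta_n)$ and off-diagonal $(a_n)$. Let $\nu$ be its spectral measure at the first basis vector. Because $a_n\ge1$, that vector is cyclic and $\sigma(T)=\operatorname{supp}\nu$.

**Lemma 2.** *The measure $\nu$ has positive density on $(-2,2)$. Outside $[-2,2]$, its support is the image of $\operatorname{supp}\mu_0\cap(1,\infty)$ under $t\mapsto t+1/t$. For almost every $t>1$, the absolutely continuous density of $\nu$ at $t+1/t$ equals that of $\mu_0$ at $t$.*

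*Proof.* The Schur complement formula for the splitting $\mathbb Ru_n\oplus u_n^\perp$ gives
$$1/m_n(\lambda)=\lambda-\beta_n-k_n^\top(\lambda-E_{n+1})^{-1}k_n .$$
As $E_{n+1}u_n=0$ and $k_n\perp u_n$, the definition of $u_{n+1}$ gives
$$a_n^2m_{n+1}(\lambda)=1/\lambda+k_n^\top(\lambda-E_{n+1})^{-1}k_n .$$
Writing $X=\lambda+1/\lambda$, we obtain
$$1/m_n=X-\beta_n-a_n^2m_{n+1}.$$

Let $T^{(n)}$ be $T$ with its first $n$ rows and columns removed, and let $M_n(X)$ be the top left entry of $(X-T^{(n)})^{-1}$. The $M_n$ obey the same recursion, so
$$m_n-M_n=a_n^2m_nM_n\,(m_{n+1}-M_{n+1}).$$
For large $|\lambda|$, both sequences are bounded and $\sup_n|a_n^2m_nM_n|\le\frac12$, so they coincide. By analytic continuation,
$$m_n(\lambda)=M_n(\lambda+1/\lambda)\qquad(|\lambda|>1,\ \lambda\notin\mathbb R). \tag{9}$$

The map $\lambda\mapsto X$ sends $\{|\lambda|>1\}$ conformally onto $\mathbb C\setminus[-2,2]$ and preserves each half-plane. By Stieltjes inversion, the density of $\nu$ at $2\cos\alpha$ is $-\pi^{-1}\operatorname{Im}m_0(e^{i\alpha})>0$ for $0<\alpha<\pi$.

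A real point lies outside the support of a measure exactly when its Stieltjes transform extends holomorphically there. The absolutely continuous density is, almost everywhere, $-1/\pi$ times the nontangential limit of the imaginary part. Both descriptions are preserved by the conformal map, which proves the remaining claims. ∎

### B.2 From the Jacobi entries to the bias

**Lemma 3.** *Consider a sequence of runs of (2), with common bounds $h_\pm$, and a time $n_i$ in the $i$-th run. Suppose that $a_{n_i+j}\to a$ and $\beta_{n_i+j}\to2a-2$ for each fixed $j\ge0$. Then $\gamma_{n_i}\to a^{1/2}$ and $\|y_{n_i}\|^2\to a^{3/2}$.*

*Proof.* The matrices $T^{(n_i)}$ are uniformly bounded and converge entrywise to a Jacobi matrix with constant entries. For large negative $X$, it follows that $M_{n_i}(X)$ converges to
$$M_\infty(X)=\frac{X+2-2a+\sqrt{(X+2)(X+2-4a)}}{2a^2}.$$
The functions $m_{n_i}$ are locally uniformly bounded on the connected set $\mathbb C\setminus[h_--1,h_+-1]$, which contains $(-\infty,-1]$. By (9) and Vitali's theorem, they converge there locally uniformly to some $m$. By analyticity, $m(\lambda)=M_\infty(\lambda+1/\lambda)$ for all $\lambda<-1$.

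At $\lambda=-1-\epsilon$ we have $X+2=-\epsilon^2/(1+\epsilon)$. Hence
$$m(-1-\epsilon)=-a^{-1}+a^{-3/2}\epsilon+O(\epsilon^2)\qquad(\epsilon\downarrow0).$$
The two integrals in (8) are $-m_n(-1)$ and $-m_n'(-1)$. They therefore tend to $a^{-1}$ and $a^{-3/2}$. ∎

### B.3 The negative spectrum disappears

**Lemma 4.** *With $t_-=\max(-t,0)$, we have $\sum_n\int t_-\,d\mu_n\le1$.*

*Proof.* Suppose first that the dimension is finite. Since $E_{n+1}\succeq-P_n(E_n)_-P_n$,
$$\operatorname{tr}(E_{n+1})_-\le\operatorname{tr}(E_n)_--\int t_-\,d\mu_n .$$
So it suffices to show that $\operatorname{tr}(E_n)_-$ stays in an interval of length one.

By (5) and $\Pi C_nu_n=0$,
$$\Pi(2C_{n+1}-I)=\Pi(2C_n-I)(I-2u_nu_n^\top).$$
The last factor is orthogonal, so the compression $N$ of $(2C_n-I)^2$ to $e^\perp$ does not depend on $n$. As $C_n=(I+E_n)^{-1}\succ0$, we have
$$(E_n)_-=f\big((2C_n-I)^2\big),\qquad f(s)=\max\Big(0,\frac{\sqrt s-1}{\sqrt s+1}\Big).$$
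The function $f$ is nondecreasing with values in $[0,1]$. Cauchy interlacing gives $0\le\operatorname{tr}(E_n)_--\operatorname{tr}f(N)\le1$, as required.

In infinite dimension, restrict to the cyclic subspace of $u_0$. Let $Q_i$ be the orthogonal projection onto the span of $u_0,\dots,E_0^iu_0$. On its range, the pair $(Q_iE_0Q_i,u_0)$ is the normal form of a finite-dimensional run of (2). By induction in (4), the corresponding $u_n$ converge in norm and the $E_n$ converge strongly as $i\to\infty$. Each $\mu_n$ is thus the weak limit of its finite-dimensional versions, and the bound passes to the limit. ∎

### B.4 Proof of Theorem 1

**Part 1.** By (5) and (6),
$$\sum_{k<n}(\Pi u_k)(\Pi u_k)^\top=\Pi(C_n-C_0)\Pi\preceq h_-^{-1}I .$$
Moreover, $x_k-\gamma_kx^\star=\pm\|x^\star\|_A\|y_k\|A^{-1/2}\Pi u_k$. The sum in Part 1 is therefore at most $\|x^\star\|_A^2h_+^2h_-^{-1}\|A^{-1/2}\ell\|^2$, which gives the stated bound.

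**Part 3.** We use the Denisov–Rakhmanov theorem [3, 19]. It concerns a bounded Jacobi matrix whose essential spectrum is an interval $[c,c']$, and whose spectral measure has positive absolutely continuous density almost everywhere on $[c,c']$. It states that the off-diagonal entries tend to $(c'-c)/4$ and the diagonal entries tend to $(c+c')/2$.

By Lemma 2 and Assumption 1, it applies to $T$ with
$$c=-2,\qquad c'=\Lambda-1+\frac1{\Lambda-1}=4\gamma^2-2 .$$
Thus $a_n\to\gamma^2$ and $\beta_n\to2\gamma^2-2$. Lemma 3 gives $\gamma_n\to\gamma$ and $\|y_n\|^2\to\gamma^3$. The three limits follow from Part 1, from $\|y_n-e\|^2=\|y_n\|^2-2\gamma_n+1$, and from Lemma 1.

**Part 2.** If $\Lambda\le2$, the same argument applies with $[c,c']=[-2,2]$ and $a=1$. It gives $x_n\to x^\star$, which implies $\gamma_n\to1$.

For any $\Lambda$, (8) yields
$$\gamma_n-1=\|y_n\|^2\int\frac{t}{(1+t)^2}\,d\mu_n .$$
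By Lemma 4, the contribution of $t<0$ tends to zero. Hence $\liminf\gamma_n\ge1$.

If $\gamma_n\to1$, the contribution of $t>0$ also tends to zero, so
$$\beta_n^2+a_n^2-1=\int t^2\,d\mu_n\to0 .$$
Then $T$ is a compact perturbation of the matrix with $a_n\equiv1$ and $\beta_n\equiv0$. Its essential spectrum is therefore $[-2,2]$ [2]. By Lemma 2, $\operatorname{supp}\mu_0$ has no accumulation point above $1$, that is, $\Lambda\le2$. ∎

## C Proofs for Adjoint Broyden with OPA

### C.1 OPA solves a control problem

For a bounded operator $E$ and a unit vector $u$, define
$$V_n(E,u)=\min\Big\{\sum_{j=0}^n\|\xi_j\|^2:\ \xi_0=u,\quad\xi_{j+1}=E\xi_j+c_{j+1}u,\quad c_j\in\mathbb R\Big\}.$$
Replacing $\xi_j$ by $(-1)^j\xi_j$ shows that $V_n(-E,u)=V_n(E,u)$.

**Lemma 5.** *Every run of (4) satisfies $\prod_{k<n}a_k^2=V_n(E_0,u_0)$.*

*Proof.* Write $\xi_j=s_ju_0+\eta_j$ with $\eta_j\perp u_0$. The constraints become $s_0=1$, $\eta_0=0$ and $\eta_{j+1}=E_1\eta_j+s_jk_0$, with $s_1,\dots,s_n$ free.

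For $0\le j<n$, put $\xi_j'=(s_ju_0-\eta_{j+1})/a_0$. Using $E_1u_0=0$, we find
$$\xi_0'=u_1,\qquad\xi_{j+1}'=E_1\xi_j'+s_{j+1}u_1,\qquad\sum_{j=0}^n\|\xi_j\|^2=a_0^2\sum_{j=0}^{n-1}\|\xi_j'\|^2+s_n^2 .$$
Minimizing over the $s_j$ gives $V_n(E_0,u_0)=a_0^2V_{n-1}(E_1,u_1)$. Since $V_0=1$, the claim follows by induction. ∎

### C.2 Growth of the optimal cost

We use three facts about a compact set $K\subset\mathbb C$ [16, Ch. 5]:

- Every monic polynomial $p$ of degree $n$ satisfies $\max_K|p|\ge(\operatorname{cap}K)^n$.
- The $n$-th root of the least such maximum tends to $\operatorname{cap}K$.
- Capacity is continuous along decreasing sequences of compact sets.

When $K$ is symmetric about the real axis, averaging with the conjugate polynomial shows that the minimizers can be taken real.

**Lemma 6.** *Let $\Sigma$ be compact and symmetric about the real axis, and let $K=\overline{\mathbb D}\cup\Sigma$.*

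*(a) If $\max_\Sigma|p|\le b\|p(E)u\|$ for all real $p$ of degree $n$, then*
$$(\operatorname{cap}K)^n\le\big[b+(n+1)(1+\|E\|)\big]\,V_n(E,u)^{1/2}.$$

*(b) If $\sigma(E)\subset K$ and $\varepsilon>0$, there are $C,\delta>0$ such that $V_n(E',u)\le C(\operatorname{cap}K+\varepsilon)^{2n}$ for all $n$ and all $E'$ with $\|E'-E\|\le\delta$.*

*Proof.* Controls correspond to monic polynomials $p(\zeta)=\zeta^n+c_1\zeta^{n-1}+\dots+c_n$. The states are $\xi_j=p_j(E)u$, where $p_j$ is the polynomial part of $\zeta^{j-n}p(\zeta)$.

(a) Take the optimal control. Then $\|p(E)u\|=\|\xi_n\|\le V_n^{1/2}$, which bounds $p$ on $\Sigma$. Also $|c_j|=\|\xi_j-E\xi_{j-1}\|\le(1+\|E\|)V_n^{1/2}$ and $V_n\ge1$, which bound $p$ on $\overline{\mathbb D}$. Now apply the first fact.

(b) Choose symmetric compact neighbourhoods $K''\subset\operatorname{int}K'$ of $K$, with $\operatorname{cap}K'<\operatorname{cap}K+\varepsilon$. Choose a cycle $\Gamma$ in $K'\setminus K''$ that winds once around each point of $K''$. For small $\delta$, the resolvents of the operators $E'$ exist and are uniformly bounded outside $K''$. Deforming $\Gamma$ to a large circle and expanding the resolvent gives
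$$p_j(E')=\frac1{2\pi i}\oint_\Gamma\zeta^{j-n}p(\zeta)(\zeta-E')^{-1}d\zeta .$$
Since $|\zeta|\ge1$ on $\Gamma$, we get $V_n(E',u)\le C'(n+1)\max_{K'}|p|^2$. Now minimize over $p$ and apply the second fact. ∎

### C.3 Proof of Theorem 2

By Lemmas 1 and 5, $\prod_{k<n}\cos\psi_k=V_n(W^\top,u_0)^{-1/2}$. Apply Lemma 6 with $\Sigma=\sigma(W)=\sigma(W^\top)$. Part (b) gives $\limsup V_n^{1/(2n)}\le\kappa$. Under Assumption 2, part (a) gives $\liminf V_n^{1/(2n)}\ge\kappa$.

This proves the limit, and hence $\limsup\psi_n\ge\arccos(1/\kappa)$. The bound on $\varphi_n$ follows from $\psi_n\le\varphi_n+\varphi_{n+1}$.

If $\kappa=1$, part (b) alone shows that the Cesàro means of $\log a_k\ge0$ tend to zero. As the $a_k$ are bounded, the same holds for $\tan\psi_k=(a_k^2-1)^{1/2}$. By (7), it holds for $\varphi_k$. ∎

## D Proofs in finite dimension

### D.1 Proof of Theorem 3

By Assumption 3, the $3\times3$ matrix-valued spectral measures of $(v_d,r_d,\ell_d)$ converge weakly. In the $L^2$ space of the limit, let $A$ be multiplication by the variable, and let $v,r,\ell$ be the three constant coordinate functions. These objects realize the limiting moments, and $\ell_d^\top A_d^{-1}v_d\to\ell^\top A^{-1}v$. The cyclic subspaces $\mathcal H_v$ and $\mathcal H_r$ of $v$ and $r$ are orthogonal.

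Fix $n$, and pass to a subsequence along which the first $n$ step sizes converge. Run the algorithm in the limit space with the limiting step sizes. On a quadratic, a BFGS update depends only on the search direction, so this makes sense even if a limiting step size is zero.

By induction, $\mathcal H_v$ and $\mathcal H_r$ reduce every quasi-Newton matrix. Forward updates change only the $\mathcal H_r$ block, and OPA updates change only the $\mathcal H_v$ block. Hence $B_n^{-1}v$ is the iterate $x_{\lceil n/M\rceil}$ of (2).

Each residual has the form $(I+Aq(A))r$ with $q$ a polynomial. It is nonzero, because the measure of $r$ has infinite support. So every update direction $s$ is nonzero in the limit space.

In dimension $d$, every update direction and residual has the form $p(A_d)v_d+q(A_d)r_d$, with degrees bounded in terms of $n$. The coefficients are obtained from the moments and the step sizes by arithmetic operations. In the inverse BFGS formula, the only divisors are the numbers $s^\top A_ds$. By induction on the updates, these have positive limits and all coefficients converge.

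Therefore $p_\theta^{(n)}\to\ell^\top x_{\lceil n/M\rceil}$. This limit does not depend on the subsequence, and Theorem 1 concludes the proof. ∎

### D.2 Proof of Theorem 5

Let $S$ be the shift $Se_j=e_{j+1}$, with indices starting at $0$. For $\tau\in\{0,1\}$, put $H^0=wI+R(S+\tau S^\top)$. Let $\Sigma=w+R\overline{\mathbb D}$ if $\tau=0$, and $\Sigma=[w-2R,w+2R]$ if $\tau=1$.

**Lemma 7 (Stable regularity).** *Let $H$ be the $(n+1)\times n$ Arnoldi matrix [8] of a matrix $F$ started at a unit vector $v$, and let $0<\rho<1$. Suppose that $H$ equals the corresponding block of $H^0+se_0e_0^\top$ plus a matrix $\Delta$, where $|s|\le R$ and $\|\Delta\|\le R(1-\rho)^2/2$. Then*
$$\max_\Sigma|p|\le3(1-\rho)^{-2}\rho^{-n}\|p(F)v\|\qquad(\deg p\le n).$$

*Proof.* The Arnoldi vectors are $q_j(F)v$, where $q_0=1$ and $\lambda q_j(\lambda)=\sum_iH_{ij}q_i(\lambda)$ for $j<n$. Fix $\lambda\in\Sigma$, and let $Z$ be the upper shift of size $n+1$. For the row vector $q=(q_0(\lambda),\dots,q_n(\lambda))$, these relations read
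$$q\,\big(f(Z)+[0,\Delta]\big)=Re_0^\top-se_1^\top,\qquad f(\zeta)=R+(w-\lambda)\zeta+R\tau\zeta^2 .$$
Since $\lambda\in\Sigma$, we can factor $f(\zeta)=R(1-\alpha_1\zeta)(1-\alpha_2\zeta)$ with $|\alpha_i|\le1$.

Let $D=\operatorname{diag}(\rho^j)$. Then $D^{-1}f(Z)D=f(\rho Z)$, whose inverse has norm at most $R^{-1}(1-\rho)^{-2}$. The matrix $[0,\Delta]$ is upper triangular, so $D^{-1}[0,\Delta]D$ is a polynomial in $\rho$. Its norm equals $\|\Delta\|$ for complex $\rho$ with $|\rho|=1$, and so is at most $\|\Delta\|$ by the maximum principle.

A Neumann series now gives $\|qD\|\le2\sqrt2\,(1-\rho)^{-2}$. Expand $p$ in the basis $(q_j)$, apply Cauchy–Schwarz, and use $\|q\|\le\rho^{-n}\|qD\|$. ∎

We now prove the theorem. Each $\det B_n$ is a rational function of $W$. It is nonzero for small $W$, because $\|B_n-J\|\le\|W\|$. So the iteration is almost surely defined.

In the Arnoldi process for $G^\top$, each new vector is orthogonal to the previous ones. Its image under $G^\top$ is therefore a fresh Gaussian vector. The Arnoldi matrix thus has independent $N(0,1/d)$ entries on and above the diagonal, and subdiagonal entries distributed as $\chi_{d-1-j}/\sqrt d$.

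By Jensen's inequality, the expected norm of the triangular part is at most that of a full $n\times n$ Gaussian matrix, hence at most $2\sqrt{n/d}$. The subdiagonal entries tend to $1$ in probability, uniformly in $j<n$. So Lemma 7 applies to $F=W^\top$ with $\tau=s=0$ and $\|\Delta\|\to0$ in probability.

The cost $V_n(W^\top,v)$ depends only on the Arnoldi matrix. It therefore equals $V_n(wI+RS+\Delta,e_0)$, computed on square-summable sequences with $\Delta$ padded by zeros. Put $K=\overline{\mathbb D}\cup\Sigma$, and note that $\sigma(wI+RS)=\Sigma$. For fixed $\rho<1$ and $\varepsilon>0$, Lemmas 6 and 7 give
$$\rho\operatorname{cap}K-o(1)\le V_n^{1/(2n)}\le\operatorname{cap}K+\varepsilon+o(1)$$
with probability tending to one. Lemmas 1 and 5 finish the proof. ∎

### D.3 Proof of Theorem 4

The Arnoldi matrix of $E_0=G^\top G$ at $v$ is a block of $YY^\top$, where $Y$ is lower bidiagonal. The diagonal and subdiagonal entries of $Y$ are distributed as $\chi_{d-j}/\sqrt d$ and $\chi_{d-1-j}/\sqrt d$ [4, 17]. So Lemma 7 applies with $w=2$, $R=\tau=1$, $s=-1$ and $\|\Delta\|\to0$ in probability. Also $\|G\|\to2$ [7]. We work on events of probability tending to one on which both errors are bounded by a deterministic $o(1)$.

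**Geometric mean.** The map $\lambda+1/\lambda$ sends the complement of $\overline{\mathbb D}\cup[0,4]$ conformally onto that of $[-2,17/4]$. Both sets therefore have capacity $a:=25/16$. Since $A\succeq I$, we have $\|p(E_0)u_0\|\ge\|A\|^{-1/2}\|p(E_0)v\|$. Lemmas 5, 6(a) and 7 give
$$\frac1n\sum_{k<n}\log a_k\ge\log a-o(1). \tag{10}$$

**Arithmetic mean.** By Lemma 2, $\sigma(T)\subset[-2,\,4a-2+o(1)]$. Let $T_n$ be the leading $n\times n$ block of $T$. Let $f_+=(1,1,\dots)^\top$ and $f_-=(1,-1,\dots)^\top$. Then
$$4\sum_{k<n-1}a_k+f_-^\top(T_n+2I)f_-=f_+^\top(T_n+2I)f_+\le n\,(4a+o(1)). \tag{11}$$
As $T_n+2I\succeq0$, the mean of the $a_k$ is at most $a+o(1)$.

**Convergence of the entries.** On the bounded range of the $a_k$, we have $t/a-1-\log(t/a)\ge c(t-a)^2$ for some $c>0$. With (10), this gives $\sum_{k<n}(a_k-a)^2=o(n)$.

Now (11) gives $f_-^\top(T_n+2I)f_-=o(n)$. The matrix is positive semidefinite and bounded, so $\|(T_n+2I)f_-\|^2=o(n)$. The interior entries of this vector are $\pm(\beta_k+2-a_{k-1}-a_k)$. Hence $\sum_{k<n}(\beta_k-2a+2)^2=o(n)$.

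**Conclusion.** Fix $\delta>0$. By Lemma 3 and an argument by contradiction, there are $N$ and $\varepsilon>0$ with the following property. If $(a_{k+j},\beta_{k+j})$ is within $\varepsilon$ of $(a,2a-2)$ for all $0\le j\le N$, then $|\gamma_k-\frac54|\le\delta$.

All but $o(n)$ indices $k<n$ meet this condition, and the $\gamma_k$ are bounded. Therefore $\frac1n\sum_{k<n}|\gamma_k-\frac54|\to0$. By Part 1 of Theorem 1, Cauchy–Schwarz and $\|x^\star\|\le1$, the supremum in Theorem 4 is at most
$$\frac{h_+}{\sqrt n}+\frac1n\sum_{k<n}\Big|\gamma_k-\frac54\Big|,$$
which tends to zero. ∎
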